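\documentclass[11pt,reqno]{amsart}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathbb{T}^d}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Hs}{\mathbb{H}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\G}{\mathrm{G}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\GG}{\mathcal{G}}
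\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}
\DeclareMathOperator{\curl}{curl}

\begin{document}

\title[Tracking and flow invariance for CBFeD equations]{Vorticity tracking and flow invariance for convective Brinkman-Forchheimer extended Darcy equations by localized controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the convective Brinkman-Forchheimer extended Darcy (CBFeD) system
\[
\partial_t y-\mu\Delta y+(y\cdot\nabla)y+\alpha y+\beta|y|^{r-1}y+\gamma|y|^{q-1}y+\nabla p=g+u,\qquad \nabla\cdot y=0,
\]
on the torus $\T$, where $d\in\{2,3\}$, $\mu,\beta>0$, $\alpha\ge0$, $\gamma\in\R$, $r>q\ge1$ and $g\in W^{1,4}$. The control $u$ is supported in an arbitrary nonempty open set $\omega$. We prove that, outside $\omega$, the vorticity can be made to follow that of any continuous curve of solenoidal $C^2$ fields issuing from the initial state, at every instant and with any accuracy in $C^1$. The corresponding statement for the Navier-Stokes equations is false in both dimensions. For the velocity we prove a nonlinear Runge theorem. On a smooth open set whose closure has a connected complement containing $\omega$, a sufficiently regular curve can be followed if and only if it solves the uncontrolled equations there. Finally, given an equilibrium and a compact set of $C^1$ initial data, we construct a finite-dimensional time-varying feedback in $\omega$ which stabilizes at any exponential rate and preserves a prescribed convex constraint on the vorticity outside $\omega$, such as a local enstrophy bound. The equilibrium and the initial data must satisfy the constraint strictly. The proofs rest on a density theorem for the forces which the nonlinear drag extracts from oscillating potential flows.
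\end{abstract}

\maketitle

\section{Introduction}

A slow flow through a porous medium meets a resistance proportional to its velocity, as stated by Darcy's law. At higher speeds the resistance grows faster than linearly, and Forchheimer's correction describes it by a power of the velocity. Including viscous stresses and inertia gives the convective Brinkman-Forchheimer (CBF) equations. Including a second power, which may feed energy into the flow, gives the CBFeD equations (cf. \cite{MTT}). In the analysis of these models the nonlinear drag usually serves as a source of dissipation. Here we use a different property. Unlike inertia and linear drag, it creates vorticity out of a potential flow.

\subsection{The model}
Let $\T=(\R/\mathrm{L}\mathbb{Z})^d$ with $d\in\{2,3\}$, and let $\omega\subset\T$ be open and nonempty. We consider
\begin{equation}\label{1}
\left\{
\begin{aligned}
\partial_t y-\mu\Delta y+(y\cdot\nabla)y+\alpha y+\beta|y|^{r-1}y+\gamma|y|^{q-1}y+\nabla p&=g+u&&\text{in }\T\times(0,\infty),\\
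\nabla\cdot y&=0&&\text{in }\T\times(0,\infty),\\
y(0)&=y_0&&\text{in }\T.
\end{aligned}
\right.
\end{equation}
The unknowns are the velocity $y$ and the pressure $p$. The force $g$ is given, and the control $u$ vanishes outside $\omega$. The constants $\mu$, $\alpha$ and $\beta$ are the Brinkman, Darcy and Forchheimer coefficients, and the term with $\gamma$ pumps when $\gamma<0$. We assume $r>q\geq1$, so the classical Forchheimer exponent $r=2$ is included. The Navier-Stokes equations (NSE) correspond to $\alpha=\beta=\gamma=0$.

\subsection{Stabilization under constraints}
Let $y_e$ be an equilibrium of the uncontrolled system. One often wants to drive the flow to $y_e$ without violating a bound on the way. The standard example is a bound on the enstrophy in a region $\Omega$,
\begin{equation}\label{enst}
\int_\Omega|\curl y(x,t)|^2\dd x\le \mathrm{E}_0\quad\text{for all }t\ge0.
\end{equation}
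The usual feedback laws for this purpose contain the normal cone to the constraint, so they act where the constraint is imposed. We ask whether \eqref{enst} can be enforced from a small set $\omega$ that does not meet $\Omega$. Behind this lies a more basic question: which time histories of the vorticity, or of the velocity, can be produced in a region that the control does not touch?

\subsection{Literature survey}
Feedback laws preserving a convex set were introduced for NSE by Barbu and Sritharan \cite{BS}, and were extended to the CBF equations in \cite{GKM1}. Our starting point is the work of Gautam, Kinra and Mohan \cite{GKM2}. They stabilize equilibria of \eqref{1} while keeping $y-y_e$ in a closed convex set that is invariant under the Stokes resolvent. Their constrained controllers, including the finite-dimensional one, contain a normal cone term which is not localized. Their proportional controller is localized and carries no constraint, and it requires the uncontrolled region to be thin.

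Much more is known without constraints. Local stabilization of NSE by finite-dimensional localized feedback is proved in \cite{BT}, and local exact controllability of the CBF equations in \cite{KM}. Global controllability of NSE on the torus goes back to \cite{CF,FI}. It was recently obtained with no-slip walls \cite{HLZ,LLWZ}, and, in the approximate sense on the torus, with finitely many localized profiles \cite{BDP}. These controllability results prescribe the state at a final time, and not the vorticity on the way. Whole trajectories of NSE are prescribed in \cite{Ne}, but with forces acting on the entire torus, and the velocity is approximated in a weak metric which measures time primitives.

A Runge theorem for the linear unsteady Stokes system is due to Higaki and Sueur \cite{HS}. For the scalar heat equation with cubic absorption, a bound of Keller-Osserman type prevents a localized control from producing large values at a distance (see the discussion in \cite[Section 1.5]{BDP}). One might expect the drag in \eqref{1} to cause the same obstruction.

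\subsection{Difficulties and approaches}
Outside $\omega$ the control is absent from the vorticity equation. Its only instantaneous effect there is to add, through the pressure, a potential flow $\zeta=\nabla h$ with $h$ harmonic. As in Serrin's example \cite{Se}, such a flow may oscillate arbitrarily fast, and it carries no vorticity. Its inertia is a gradient, but its drag $|\zeta|^{r-1}\zeta$ is not. If $\zeta$ oscillates asymmetrically with zero mean, the drag has a nonzero mean, which acts as a force distributed over the whole torus.

The use of fast oscillations to create new control directions comes from geometric control theory \cite{AS,Sh,Co}. The closest earlier argument is that of Huang, Liu and Zhuo \cite{HLZ}. They use oscillating potential flows, a separation argument with a cost, and a unique continuation theorem to obtain a drift from the convective term. Our argument has the same outline, but it produces a force. A drift transports vorticity, whereas a force can create it.

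Two difficulties are specific to our problem. First, every force has to be obtained in a single step, because iterating the construction would introduce large fields that carry vorticity. We therefore need the span of the fields $|\zeta|^{r-1}\zeta$ to be dense modulo gradients and localized forces. This resembles the linearized Calder\'on problem with partial data \cite{DKSU,KKU} (see also \cite{CZ} for power nonlinearities), but our nonlinearity is in general neither polynomial nor smooth. We average over the rotations of a multipole of high order, which reduces the question to a one-dimensional moment problem. Second, to prescribe the velocity on a set, the oscillations must be small on that set and must add almost no damping. We obtain both properties from a quantitative form of the same argument.

\subsection{Novelties}
The following results hold for all $r>q\ge1$, with $\mu,\beta>0$, $\alpha\geq0$ and a time-independent force $g\in W^{1,4}$.
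\begin{enumerate}
\item Outside $\omega$, the vorticity can follow that of any continuous curve of solenoidal $C^2$ fields issuing from $y_0$. The error in $C^1$ can be kept below any positive continuous function on $[0,\infty)$ (Theorem \ref{thmV}).
\item This fails for linear drag, in particular for NSE, already when $g=0$ and $\overline\omega\ne\T$ (Theorem \ref{thmL}).
\item Let $\Omega$ be a smooth open set whose closure has a connected complement containing $\omega$. On a finite time interval, a $C^1$ curve of solenoidal $C^2$ fields can be followed by the velocity on $\overline\Omega$ if and only if it solves the uncontrolled equations in $\Omega$ (Theorem \ref{thmR}).
\item On any compact set of $C^1$ initial data, an equilibrium is stabilized at any exponential rate by a finite-dimensional time-varying feedback in $\omega$. The feedback can be chosen to preserve any convex constraint on the vorticity outside $\omega$ which the data and the equilibrium satisfy strictly (Theorem \ref{thmF} and Corollary \ref{cor}).
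\end{enumerate}
To our knowledge, none of these statements has appeared before. We treat only the torus. The controls are large and oscillate rapidly, their profiles depend on the data, and we do not estimate their cost.

\subsection{Organization of the paper}
Section \ref{sec2} fixes the spaces and operators. The tracking theorems are stated in Section \ref{sec3} and proved in Section \ref{sec4}. Section \ref{sec5} treats stabilization under constraints. The continuity lemma and the density results on which these proofs rest are established in Appendix \ref{appA}. Appendix \ref{appB} contains the obstruction for linear drag.

\section{Functional settings and operators}\label{sec2}

\subsection{Function spaces}
No zero mean condition is imposed. Let $\Hs$ be the space of divergence free fields in $L^2(\T)$, with inner product $(\cdot,\cdot)$. For $m\in\{0,1\}$ we put
\[
\X_m=\{y\in C^{m+1}(\T;\R^d):\nabla\cdot y=0\},\qquad \W_m=\{f\in W^{m,4}(\T;\R^d):\nabla\cdot f=0\}.
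\]
For an open set $U$ we write $\D(U)=C_c^\infty(U;\R^d)$. For a compact set $K$ we write $K^c=\T\setminus K$ and $\|y\|_{C^1(K)}=\sup_K(|y|+|\nabla y|)$, which is zero if $K$ is empty. When $d=2$, the vorticity is a scalar $w$, and $w\times y$ means $w(-y_2,y_1)$.

\subsection{Linear operator}
The Helmholtz-Hodge projection $\PP\psi=\psi-\nabla\Delta^{-1}(\nabla\cdot\psi)$ commutes with translations and is bounded on $W^{k,s}$ for $1<s<\infty$. Hence $\|\PP\psi\|_{C^k}\le C\|\psi\|_{C^{k+1}}$. We define
\[
\Z(U)=\{\PP\psi:\psi\in\D(U)\}.
\]
Since $\curl\PP\psi=\curl\psi$, the elements of $\Z(U)$ have no vorticity outside $U$. The Stokes operator is $\A=-\Delta$. Its semigroup is strongly continuous on $\X_m$. The heat kernel bounds give, for $0<t\le T$,
\begin{equation}\label{heat}
\|e^{-\mu t\A}f\|_{C^{m+1}}\le Ct^{-\frac78}\|f\|_{\W_m},\qquad
\|e^{-\mu t\A}f\|_{C^{m+1,1/8}}\le Ct^{-\frac{15}{16}}\|f\|_{\W_m}.
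\end{equation}

\subsection{Bilinear operator}
Let $\B(y,z)=\PP[(y\cdot\nabla)z]$ and $\B(y)=\B(y,y)$. The identity $(\zeta\cdot\nabla)\zeta=\curl\zeta\times\zeta+\frac12\nabla|\zeta|^2$ shows that
\begin{equation}\label{lamb}
\B(\zeta)=\PP(\curl\psi\times\zeta)\quad\text{for }\zeta=\PP\psi .
\end{equation}
Thus the inertia of $\zeta\in\Z(U)$ can be cancelled by a force supported in $U$.

\subsection{Nonlinear operator}
For $a\in\R^d$ put
\[
\F(a)=|a|^{r-1}a,\qquad \G(a)=\alpha a+\beta|a|^{r-1}a+\gamma|a|^{q-1}a,
\]
and let $\CC(y)=\PP\G(y)$. The maps $\F$ and $\G$ are odd and of class $C^1$, and $|\G'(a)|\le C(1+|a|)^{r-1}$. Put $\vartheta=\min\{1,r-q\}$. The derivative $\F'$ is homogeneous of degree $r-1$ and locally $\vartheta$-H\"older, and $q-1\le r-1-\vartheta$. Therefore
\begin{equation}\label{hold}
|\G'(a+b)-\beta\F'(a)|\le C\Lambda^{r-1-\vartheta}s^{\vartheta}\quad\text{if }|a|\le\Lambda,\ |b|\le C's,\ 1\le s\le\Lambda,
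\end{equation}
where $C$ depends on $C'$.

A \emph{loop in $U$} is a map $\zeta(\tau)=\PP\psi(\tau)$, where $\psi$ is smooth and $1$-periodic, takes values in a finite-dimensional subspace of $\D(U)$, vanishes near the integers, and has zero mean in $\tau$. Its \emph{mean drag} is
\[
\GG_\zeta(v)=\int_0^1\big[\CC(v+\zeta(\tau))-\CC(v)\big]\dd\tau .
\]

The following loops will be used twice. Fix $a\in C_c^\infty(0,1)$ with $\int a=0$ and $\int|a|^{r-1}a=1$. Since $r>1$, a multiple of the sum of a narrow positive bump and a wide negative bump has these properties. For $\lambda^r>J$ and $1\le j\le J$, let $a_{j,\lambda}$ be the $1$-periodic function equal to $\lambda a(\lambda^r(\tau-\frac{j-1}{J}))$ on $[0,1)$. These $J$ functions have disjoint supports. For $\zeta_j\in\Z(U)$ and $b_j\in\R$, the loop $\zeta=\sum_ja_{j,\lambda}b_j\zeta_j$ satisfies
\begin{equation}\label{pulse}
\GG_\zeta(v)=\sum_{j=1}^J\lambda^{-r}\int_0^1\big[\CC(v+\lambda a(\tau)b_j\zeta_j)-\CC(v)\big]\dd\tau
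\longrightarrow\beta\sum_{j=1}^J|b_j|^{r-1}b_j\,\PP\F(\zeta_j)\quad\text{in }\W_1
\end{equation}
as $\lambda\to\infty$. The convergence is uniform for bounded $b_j$ and for $v$ bounded in $C^1$, because $\lambda^{-r}\G(\lambda\,\cdot)\to\beta\F$ in $C^1_{\mathrm{loc}}(\R^d)$.

\section{Tracking results}\label{sec3}

The following assumption is in force everywhere except in Appendix \ref{appB}.

\begin{hypothesis}\label{hyp}
We have $d\in\{2,3\}$, $\mu,\beta>0$, $\alpha\ge0$, $\gamma\in\R$ and $r>q\ge1$. The force $g\in W^{1,4}(\T;\R^d)$ is independent of time, and $\omega\subset\T$ is open and nonempty.
\end{hypothesis}

Shrinking $\omega$ only strengthens our statements, so in their proofs we take $\omega$ to be a small ball.

\subsection{Abstract formulation and solutions}
Projecting \eqref{1} gives
\begin{equation}\label{abs}
\frac{\mathrm{d}y}{\mathrm{d}t}+\mu\A y+\B(y)+\CC(y)=\PP(g+u),\qquad y(0)=y_0 .
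\end{equation}
A \emph{solution} on $[0,T]$ is a function $y\in C([0,T];\X_0)$ that satisfies \eqref{abs} in distributions or, equivalently, in Duhamel form. It is unique by Lemma \ref{cont}. Its existence is part of each assertion below, since we do not exclude the case $d=3$, $r<3$.

\begin{theorem}\label{thmV}
Let Hypothesis \ref{hyp} hold. Let $Y\in C([0,\infty);\X_1)$, let $\eps:[0,\infty)\to(0,\infty)$ be continuous, and let $T>0$. There is a smooth control $u$ supported in $\omega$ such that \eqref{abs} with $y_0=Y(0)$ has a solution $y\in C([0,\infty);\X_1)$ satisfying
\begin{align}
\|\curl y(t)-\curl Y(t)\|_{C^1(\T\setminus\omega)}&\le\eps(t)&&\text{for all }t\ge0,\label{track}\\
\|y(jT)-Y(jT)\|_{C^2(\T)}&\le\eps(jT)&&\text{for }j=1,2,\ldots\label{sample}
\end{align}
On each bounded time interval, $u$ takes values in a finite-dimensional subspace of $\D(\omega)$.
\end{theorem}

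No equation is imposed on $Y$ in Theorem \ref{thmV}. For the velocity there is an obstruction, which the next theorem identifies.

\begin{definition}
A curve $Y\in C([0,T];\X_0)$ can be \emph{tracked on} a compact set $K$ if, for every $\eps>0$, there is $u\in C_c^\infty(\omega\times(0,T);\R^d)$ such that \eqref{abs} with $y_0=Y(0)$ has a solution on $[0,T]$ satisfying
\[
\sup_{0\le t\le T}\|y(t)-Y(t)\|_{C^1(K)}+\|y(T)-Y(T)\|_{C^1(\T)}\le\eps .
\]
\end{definition}

\begin{theorem}\label{thmR}
Let Hypothesis \ref{hyp} hold. Let $K$ be a compact set such that $K^c$ is connected and contains $\omega$.
\begin{enumerate}
\item[(a)] Let $f\in C([0,T];L^4(\T))$ vanish a.e. on $K$, and let $Y\in C([0,T];\X_0)$ solve \eqref{abs} with $f$ in place of $u$. Then $Y$ can be tracked on $K$.
\item[(b)] Let $K=\overline\Omega$, where $\Omega$ is open with smooth boundary, and let $Y\in C^1([0,T];\X_1)$. Then $Y$ can be tracked on $K$ if and only if, for some pressure, $Y$ satisfies the first equation of \eqref{1} with $u=0$ in $\Omega\times(0,T)$.
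\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) says that, as seen from $K$, a control in a small ball can do approximately whatever a control on all of $K^c$ can do. If $K$ also has measure zero, for example if it is a finite set, then every $Y\in C^1([0,T];\X_1)$ can be tracked on $K$.
\end{remark}

\section{Proofs of Theorems \ref{thmV} and \ref{thmR}}\label{sec4}

\step{\emph{Change of unknown.}}
Let $\phi(t)$ and $\psi(t)$ take values in a finite-dimensional subspace of $\D(U)$, with $\psi$ of class $C^1$ in time. Put $\zeta=\PP\psi$ and
\begin{equation}\label{ctrl}
u=\phi+\partial_t\psi-\mu\Delta\psi+\curl\psi\times\zeta .
\end{equation}
Then $u$ also takes values in a finite-dimensional subspace of $\D(U)$. By \eqref{lamb}, the field $y=v+\zeta$ solves the equation in \eqref{abs} if and only if
\begin{equation}\label{osc}
\frac{\mathrm{d}v}{\mathrm{d}t}+\mu\A v+\B(v)+\B(\zeta,v)+\B(v,\zeta)+\CC(v+\zeta)=\PP(g+\phi).
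\end{equation}
If $\zeta$ runs through a loop, the mean of \eqref{osc} over one period, with $v$ frozen, is
\begin{equation}\label{avg}
\frac{\mathrm{d}v}{\mathrm{d}t}+\mu\A v+\B(v)+\CC(v)=\PP(g+\phi)-\GG_\zeta(v).
\end{equation}

\step{\emph{Realization of distributed forces.}}
For $U$ open and $K$ compact, let $\mathscr R_m(U,K)$ be the set of $f\in\W_m$ with the following property. There are $\phi_j\in\D(U)$ and loops $\zeta_j$ in $U$ such that
\[
\sup_\tau\|\zeta_j(\tau)\|_{C^1(K)}\to0\qquad\text{and}\qquad \PP\phi_j-\GG_{\zeta_j}(v)\to f\ \text{ in }\W_m,
\]
uniformly for $v$ in bounded subsets of $\X_m$.

\begin{proposition}\label{real}
Let $f\in C([0,T];\W_m)$ take values in $\mathscr R_m(U,K)$, and let $Y\in C([0,T];\X_m)$ solve \eqref{abs} with $f$ in place of $u$. For every $\eps>0$ there are $u,\psi\in C_c^\infty(U\times(0,T);\R^d)$, with $u$ taking values in a finite-dimensional space, such that the solution $y$ of \eqref{abs} with $y_0=Y(0)$ exists in $C([0,T];\X_m)$ and
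\[
\sup_t\|y-Y-\PP\psi\|_{\X_m}\le\eps,\qquad \sup_t\|\PP\psi\|_{C^1(K)}\le\eps .
\]
\end{proposition}

\begin{proof}
We modify the equation for $Y$ three times. By Lemma \ref{cont}(a), each modification can be made so that the solution persists on $[0,T]$ and changes by at most $\eps/4$ in $C([0,T];\X_m)$.

First, divide $[0,T]$ into $I$ equal intervals, and replace $f$ on the $i$th interval by one of its values $f_i$ there. Second, replace $f_i$ by $\PP\phi_i-\GG_{\zeta_i}(v)$, where $v$ is the unknown and $\zeta_i=\PP\psi_i$ is a loop with $\sup_\tau\|\zeta_i\|_{C^1(K)}\le\eps$. Third, multiply each $\phi_i$ by a smooth cutoff in time which is compactly supported in the interior of its interval. We arrive at \eqref{avg}, with a smooth $\phi$ and with $\zeta=\zeta_i$ on the $i$th interval.

Now set $\psi(t)=\psi_i(nIt/T)$ on the $i$th interval, where $n\in\mathbb N$. This function is smooth, because loops vanish near the integers. The nonlinear terms of \eqref{osc} have bounds and Lipschitz constants independent of $n$. For frozen $v$ they converge in distributions to those of \eqref{avg}. By Lemma \ref{cont}(b), for large $n$ the solution $v$ of \eqref{osc} with $v(0)=Y(0)$ is within $\eps/4$ of the solution of \eqref{avg}. It remains to take $y=v+\PP\psi$ and the control \eqref{ctrl}.
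\end{proof}

\step{\emph{Proof of Theorem \ref{thmV}.}}
By Proposition \ref{dense}, every $f\in\W_1$ is a limit of fields
\[
\PP\phi-\beta\sum_{j=1}^J\PP\F(\zeta_j),\qquad \phi\in\D(\omega),\ \zeta_j\in\Z(\omega).
\]
Here real coefficients have been absorbed into the $\zeta_j$, since $\F$ is odd and homogeneous. Together with \eqref{pulse} and a diagonal argument, this gives $\mathscr R_1(\omega,\emptyset)=\W_1$.

Consider first a curve $Y\in C([0,T];\X_1)$. Approximate $Y(t)-e^{-\mu t\A}Y(0)$ in this space by a smooth solenoidal field $Y_1$ with $Y_1(0)=0$. The curve $\widetilde Y=e^{-\mu t\A}Y(0)+Y_1$ solves \eqref{abs} with the force
\[
f=\partial_tY_1+\mu\A Y_1+\B(\widetilde Y)+\CC(\widetilde Y)-\PP g\in C([0,T];\W_1).
\]
Proposition \ref{real} therefore gives a control in $\omega$ for which $y(0)=Y(0)$ and $\sup_t\|y-Y-\PP\psi\|_{C^2}$ is as small as we wish. Both $u$ and $\psi$ vanish near $t=0$ and $t=T$.

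For the half-line, put $\eps_j=\frac14\min_{[0,(j+2)T]}\eps$, which is nonincreasing in $j$. Suppose that $y$ has been constructed up to time $jT$. On $[jT,(j+1)T]$, apply the preceding paragraph with accuracy $\eps_j$ to the curve
\[
Y(t)+(j+1-t/T)\big(y(jT)-Y(jT)\big).
\]
By induction, $\|y(jT)-Y(jT)\|_{C^2}\le\eps_{j-1}$ for $j\ge1$. On each interval we obtain $\|y-Y-\PP\psi\|_{C^2}\le\eps(t)/2$. Since $\PP\psi$ has no vorticity outside $\omega$, the estimates \eqref{track} and \eqref{sample} follow. \qed

\step{\emph{Proof of Theorem \ref{thmR}(a).}}
The set $K^c$ is exhausted by compact connected sets $Q$ meeting $\omega$. By Lemma \ref{cont}(a) we may replace $f$ by $\mathbf 1_Qf$ for one such $Q$. Let
\[
\omega=U_0\subset U_1\subset\dots\subset U_J\subset K^c,\qquad Q\subset U_J,
\]
be the open sets defined in \eqref{chain}. By Proposition \ref{local}, a force vanishing outside $U_j$ has its projection in $\mathscr R_0(U_{j-1},K)$. Hence Proposition \ref{real} replaces a continuous $L^4$-valued force vanishing outside $U_j$ by a smooth force compactly supported in $U_{j-1}\times(0,T)$. This changes the solution by arbitrarily little, in $C^1(K)$ at all times and in $C^1(\T)$ at time $T$. Doing so for $j=J,J-1,\dots,1$ proves (a). \qed

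\step{\emph{Proof of Theorem \ref{thmR}(b).}}
Put $f=\partial_tY-\mu\Delta Y+(Y\cdot\nabla)Y+\G(Y)-g$. By de Rham's theorem, $Y$ solves the uncontrolled equation in $\Omega$ if and only if each $f(t)$ is orthogonal to all solenoidal fields in $\D(\Omega)$.

If $Y$ can be tracked on $K$, this orthogonality follows by passing to the limit in the weak formulation, since the controls vanish in $\Omega$.

Conversely, suppose that $f(t)=-\nabla p(t)$ in $\Omega$. Normalize $p(t)$ to have zero mean on each component of $\Omega$. Then $p\in C([0,T];W^{1,4}(\Omega))$, and we extend it to $\T$ by a bounded linear extension operator. The force $f+\nabla p$ vanishes a.e. on $K$ and has the same projection as $f$. Part (a) applies. \qed

\section{Stability}\label{sec5}

Let $y_e\in\Hs\cap H^2(\T)$ satisfy $\mu\A y_e+\B(y_e)+\CC(y_e)=\PP g$. By elliptic regularity, $y_e\in W^{2,4}\subset C^1$. We now construct a state feedback under which the vorticity outside $\omega$ stays close to the segment joining its initial value to its equilibrium value.

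\begin{theorem}\label{thmF}
Let Hypothesis \ref{hyp} hold, let $\mathscr Y\subset\X_0$ be compact, and let $\delta,\eps>0$. There are $T,C>0$, a finite-dimensional space $E\subset\D(\omega)$ and a map $\mathbf U:[0,\infty)\times\X_0\to E$ with the following properties.
\begin{enumerate}
\item[(i)] The map $\mathbf U$ is continuous for $t<T$. It is Lipschitz in $y$ on bounded sets, uniformly in $t$, and $\mathbf U(t,y_e)=0$. For $t\ge T$ it is a fixed linear function of $y-y_e$.
\item[(ii)] For every $y_0\in\mathscr Y$, the system \eqref{abs} with $u=\mathbf U(t,y(t))$ has a unique global solution, and
\[
\|y(t)-y_e\|_{C^1}\le Ce^{-\delta t}\|y_0-y_e\|_{C^1}\quad\text{for all }t\ge0 .
\]
\item[(iii)] For every $t\geq0$ there is $s(t)\in[0,1]$ such that, for all $y_0\in\mathscr Y$,
\[
\sup_{\T\setminus\omega}\big|\curl y(t)-s(t)\curl y_0-(1-s(t))\curl y_e\big|\le\eps .
\]
\end{enumerate}
\end{theorem}

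\begin{corollary}\label{cor}
Let $\mathcal K$ be a convex subset of $C(\T\setminus\omega)$ whose interior contains $\curl y_e$ and $\curl y_0$ for all $y_0\in\mathscr Y$. Then the feedback can be chosen so that $\curl y(t)\in\mathcal K$ for all $t\ge0$ and all $y_0\in\mathscr Y$. In particular, if $\Omega\cap\omega=\emptyset$, the bound \eqref{enst} is preserved whenever $y_e$ and all elements of $\mathscr Y$ satisfy it strictly.
\end{corollary}

\begin{proof}
By compactness, for small $\eps$ the set $\mathcal K$ contains the closed $\eps$-balls around $\curl y_e$ and around every $\curl y_0$. By convexity it contains the closed $\eps$-neighbourhoods of the segments between them. Now use (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmF}]
We divide the proof into four steps.

\step{Step 1.} \emph{A local linear feedback.}
This step follows the scheme of \cite{BT}. The operator
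\[
\mathcal Lz=\mu\A z+\B(y_e,z)+\B(z,y_e)+\PP\G'(y_e)z
\]
has compact resolvent in $\Hs$, and $-\mathcal L$ generates an analytic semigroup. We claim that no eigenfunction $\varphi$ of $\mathcal L^*$ vanishes in $\omega$. Such a function satisfies, with a pressure $\pi\in H^1$ and a bounded complex matrix field $\mathsf B$,
\[
\mu\Delta\varphi=\nabla\pi-(y_e\cdot\nabla)\varphi+\mathsf B\varphi,\qquad
\Delta\pi=\nabla\cdot\big((\varphi\cdot\nabla)y_e-\mathsf B\varphi\big).
\]
Thus $\Upsilon=(\varphi,\pi)$ solves $\Delta\Upsilon=f_0+\nabla\cdot f_1$ with $|f_0|\le C(|\Upsilon|+|\nabla\Upsilon|)$ and $|f_1|\le C|\Upsilon|$.

A solution of such a system which vanishes on an open set vanishes on all of $\T$. This is the standard consequence of the Carleman estimate (see \cite{FL,IP})
\[
\tau^3\|e^{\tau\Phi}w\|_{L^2}^2+\tau\|e^{\tau\Phi}\nabla w\|_{L^2}^2\le C\big(\|e^{\tau\Phi}f_0\|_{L^2}^2+\tau^2\|e^{\tau\Phi}f_1\|_{L^2}^2\big).
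\]
It holds for large $\tau$ and for solutions $w\in H^1$ of $\Delta w=f_0+\nabla\cdot f_1$ supported in a fixed compact set. The weight is $\Phi=e^{\lambda\Phi_0}$, where $\Phi_0$ has no critical point on that set and $\lambda$ is large. For $w$ a cutoff of $\Upsilon$, all lower order terms are absorbed by the left side. If $\varphi=0$ in $\omega$, we can normalize $\pi=0$ in $\omega$. Then $\varphi=0$ on $\T$, and the claim follows.

By the Hautus test, the finite-dimensional spectral part of $\mathcal L$ corresponding to $\{\operatorname{Re}\lambda\le\delta\}$ is controllable by inputs from $\D(\omega)$. Pole placement gives a bounded finite-rank operator $\mathcal F:\Hs\to\D(\omega)$ such that the spectrum of $\mathcal L_1=\mathcal L-\PP\mathcal F$ lies in $\{\operatorname{Re}\lambda>\delta'\}$ for some $\delta'>\delta$.

The operator $\mathcal L_1-\mu\A$ is bounded from $\X_0$ to $\W_0$. Using \eqref{heat} for short times, and the decay in $\Hs$ together with analyticity for long times, we get
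\[
\|e^{-t\mathcal L_1}z\|_{C^1}\le Ce^{-\delta't}\min\big\{\|z\|_{C^1},\,(1+t^{-\frac78})\|z\|_{L^4}\big\}.
\]
The remainder of the linearization at $y_e$ is $o(\|z\|_{C^1})$ in $L^4$. The usual proof of linearized stability \cite[Section 5.1]{He} now gives $\eta>0$ and $C_1\ge1$ such that, for $u=\mathcal F(y-y_e)$,
\begin{equation}\label{locstab}
\|y(0)-y_e\|_{C^1}\le\eta\quad\Longrightarrow\quad\|y(t)-y_e\|_{C^1}\le C_1e^{-\delta t}\|y(0)-y_e\|_{C^1}\quad\text{for all }t\ge0 .
\end{equation}
We decrease $\eta$ so that $2C_1\eta\le\eps$.

\step{Step 2.} \emph{A distributed feedback.}
Consider \eqref{abs} with the force $-\theta(v-y_e)$, where $v$ denotes the unknown, and put $T=\theta^{-1/2}$. The difference $z=v-y_e$, with $z_0=y_0-y_e$, satisfies
\[
z(t)=e^{-\theta t}e^{-\mu t\A}z_0-\int_0^te^{-\theta(t-s)}e^{-\mu(t-s)\A}\big[(\B+\CC)(y_e+z)-(\B+\CC)(y_e)\big]\dd s .
\]
By \eqref{heat}, for large $\theta$ the solution exists on $[0,T]$ and the integral is $O(T^{1/8})$ in $C^1$, uniformly for $y_0\in\mathscr Y$. Since $\mathscr Y$ is compact, we can fix $\theta$ so large that
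\begin{equation}\label{seg}
\sup_{t\le T}\|z(t)-e^{-\theta t}z_0\|_{C^1}\le\frac\eta4,\qquad e^{-\theta T}\|z_0\|_{C^1}\le\frac\eta4\qquad\text{for all }y_0\in\mathscr Y.
\end{equation}

\step{Step 3.} \emph{Localization.}
We make five successive approximations. By Lemma \ref{cont} with $m=0$, each can be chosen to change the solutions issuing from $\mathscr Y$ by at most $\eta/20$ in $C([0,T];\X_0)$.

First, replace $-\theta(v-y_e)$ by one of its Fej\'er means. This is a finite sum of terms $(v-y_e,w)f$, with $w$ and $f$ smooth and solenoidal. Fix two balls $\omega_1,\omega_2\subset\omega$ with disjoint closures. Cutting off a local vector potential (a stream function if $d=2$), we write each $w$ as $w^1+w^2$, where $w^i$ is smooth, solenoidal and zero in $\omega_i$.

Second, in the term containing $w^i$, approximate $f$ by Proposition \ref{dense} applied to the ball $\omega_i$. The feedback takes the form
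\[
\PP\sum_{j=1}^J\sigma_j(v)\big(\phi_j-\beta\F(\zeta_j)\big),\qquad \sigma_j(v)=(v-y_e,w_j),\qquad\zeta_j=\PP\psi_j,
\]
with $\phi_j,\psi_j\in\D(\omega)$. By construction,
\begin{equation}\label{orth}
(\zeta_j,w_j)=(\psi_j,w_j)=0\quad\text{for every }j.
\end{equation}

Third, replace the factor $\sigma_j$ in front of $\F(\zeta_j)$ by $|b(\sigma_j)|^{r-1}b(\sigma_j)$. Here $b$ is smooth, $b(0)=0$, and $b(\sigma)$ is uniformly close to $|\sigma|^{1/r}\operatorname{sgn}\sigma$.

Fourth, put
\[
\phi(v)=\sum_j\sigma_j(v)\phi_j,\qquad \psi(\tau,v)=\sum_ja_{j,\lambda}(\tau)\,b(\sigma_j(v))\,\psi_j .
\]
By \eqref{pulse}, for large $\lambda$ we may pass to the equation \eqref{avg} with $\phi=\phi(v)$ and the loop $\PP\psi(\cdot,v)$.

Fifth, by Lemma \ref{cont}(b), for a large integer $n$ we may pass to the equation \eqref{osc} with
\begin{equation}\label{state}
\phi=\phi(v),\qquad \zeta=\PP\psi(nt/T,v).
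\end{equation}

In view of \eqref{seg}, the solutions of \eqref{osc}, \eqref{state} with data in $\mathscr Y$ exist on $[0,T]$ and satisfy
\begin{equation}\label{seg2}
\sup_{t\le T}\|v(t)-y_e-e^{-\theta t}z_0\|_{C^1}\le\frac\eta2,\qquad\|v(T)-y_e\|_{C^1}\le\eta .
\end{equation}

\step{Step 4.} \emph{The feedback law.}
Put $y=v+\PP\psi(nt/T,v)$. At any given time at most one $a_{j,\lambda}$ is nonzero, and for that index \eqref{orth} gives $\sigma_j(y)=\sigma_j(v)$. The change of variables is therefore invertible:
\begin{equation}\label{inv}
v=y-\PP\psi(nt/T,y).
\end{equation}
Pairing \eqref{osc} with $w_j$ expresses $\frac{\mathrm{d}}{\mathrm{d}t}\sigma_j(v(t))$ as a continuous function of $(t,v)$ which is Lipschitz in $v$ on bounded sets. By the chain rule, the same is true of $\frac{\mathrm{d}}{\mathrm{d}t}\psi(nt/T,v(t))$.

Insert this expression for $\partial_t\psi$ in \eqref{ctrl}, and then substitute \eqref{inv}. This defines $\mathbf U(t,y)$ for $t<T$, with values in a fixed finite-dimensional subspace of $\D(\omega)$. Since $v\equiv y_e$ solves \eqref{osc}, \eqref{state} with $\phi=\psi=0$, we have $\mathbf U(t,y_e)=0$. For $t\ge T$ put $\mathbf U(t,y)=\mathcal F(y-y_e)$. This proves (i).

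By construction, $y$ solves the closed-loop system on $[0,T]$, and it is the only solution by Lemma \ref{cont}. Moreover $y=v$ at $t=0$ and at $t=T$. The trajectories issuing from $\mathscr Y$ stay in a bounded set. Hence (i), \eqref{heat} and the singular Gronwall inequality give $\|y(t)-y_e\|_{C^1}\le C\|y_0-y_e\|_{C^1}$ on $[0,T]$. Together with \eqref{seg2} and \eqref{locstab}, this proves (ii).

Finally, $\curl y=\curl v$ outside $\omega$ for $t\le T$. So (iii) holds with $s(t)=e^{-\theta t}$ for $t\le T$, by \eqref{seg2}, and with $s(t)=0$ for $t>T$, by \eqref{locstab}.
\end{proof}

\appendix

\section{Supporting results}\label{appA}

\subsection{Continuous dependence and averaging}
Fix $m\in\{0,1\}$. We call $\N:[0,T]\times\X_m\to\W_m$ \emph{admissible} if it is measurable in $t$, continuous in $v$, bounded on bounded sets, and satisfies
\[
\|\N(t,v)-\N(t,w)\|_{L^4}\le C\|v-w\|_{C^1}
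\]
on each bounded subset of $\X_m$. All the nonlinearities used above are admissible, because $\G$ is of class $C^1$. The next lemma is a version of the classical averaging theorem for
\begin{equation}\label{gen}
\frac{\mathrm{d}v}{\mathrm{d}t}+\mu\A v=\N(t,v),\qquad v(0)=v_0 .
\end{equation}

\begin{lemma}\label{cont}
For admissible $\N$, the problem \eqref{gen} has at most one solution in $C([0,T];\X_m)$. Suppose that it has one for every $v_0$ in a compact set $\mathscr Y\subset\X_m$. Let $\N_j$ be admissible and bounded on bounded sets uniformly in $j$, and assume one of the following.
\begin{enumerate}
\item[(a)] $\int_0^T\sup_{\|v\|_{\X_m}\le R}\|\N_j(t,v)-\N(t,v)\|_{L^4}\dd t\to0$ for every $R$.
\item[(b)] The Lipschitz constants of $\N_j$ are independent of $j$, and $\N_j(\cdot,v)\to\N(\cdot,v)$ in distributions for every fixed $v\in\X_m$.
\end{enumerate}
Then, for large $j$, the problem with $\N_j$ has a solution $v_j$ on $[0,T]$ for every $v_0\in\mathscr Y$. Moreover $v_j\to v$ in $C([0,T];\X_m)$, uniformly in $v_0$.
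\end{lemma}

\begin{proof}
Uniqueness follows from \eqref{heat} with $m=0$ and the singular Gronwall inequality.

Let $\mathcal Jf(t)=\int_0^te^{-\mu(t-s)\A}f(s)\dd s$. By \eqref{heat}, $\mathcal J$ maps a bounded subset of $L^\infty(0,T;\W_m)$ to a set of functions which are bounded in $C^{m+1,1/8}$ and uniformly Lipschitz in time with values in $H^{-2}$. This image is relatively compact in $C([0,T];\X_m)$. Consequently, if a bounded sequence $f_j$ converges to $f$ in distributions, then $\mathcal Jf_j\to\mathcal Jf$ in $C([0,T];\X_m)$.

Under either assumption, $w_j\to w$ in $C([0,T];\X_m)$ implies $\N_j(\cdot,w_j)\to\N(\cdot,w)$ in distributions. This is immediate in case (a). In case (b), approximate $w$ by step functions.

By compactness of $\mathscr Y$, it suffices to treat data $v_{0,j}\to v_0\in\mathscr Y$. Let $v$ be the solution issuing from $v_0$, and let $\Pi$ be the radial retraction of $\X_m$ onto the ball of radius $1+\sup_t\|v\|_{\X_m}$. By Schauder's theorem, there are solutions of
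\[
v_j=e^{-\mu t\A}v_{0,j}+\mathcal J\N_j(\cdot,\Pi v_j).
\]
They form a relatively compact sequence, and each limit point solves the same equation with $v_0$ and $\N$. By uniqueness, a limit point coincides with $v$ as long as it stays in the ball, and hence on $[0,T]$. Thus $v_j\to v$, and the retraction is inactive for large $j$.
\end{proof}

\subsection{Runge approximation of potential flows}
The following lemma is proved by the duality argument for quantitative Runge approximation (cf. \cite{RS}).

\begin{lemma}\label{runge}
Let $U\subset\T$ be open and connected, let $\omega'\subset U$ be open and nonempty, and let $\Sigma\subset U$ be compact. There is $M_0\ge0$ with the following property. For every $\phi\in\D(U)$ supported in $\Sigma$ and every $\eta\in(0,1]$, there is $\xi\in\Z(\omega')$ such that
\[
\|\xi-\PP\phi\|_{C^1(\T\setminus U)}\le\eta,\qquad\|\xi\|_{L^\infty(\T)}\le C_\phi\,\eta^{-M_0}.
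\]
\end{lemma}

\begin{proof}
Let $\mathcal T\phi$ be the restriction of $(\PP\phi,\nabla\PP\phi)$ to $\T\setminus U$, regarded as a continuous function. Let $\ell$ be a functional of norm at most one on the space of such continuous functions. Then $\ell(\mathcal T\phi)=\langle w,\phi\rangle$, where $w$ is the projection of a distribution of order at most one supported in $\T\setminus U$. Hence $w$ is harmonic in $U$, and it is bounded on compact subsets of $U$ uniformly in $\ell$.

Harmonic functions satisfy the three-ball inequality
\[
\sup_{B(x,2s)}|w|\le C\sup_{B(x,s)}|w|^{\nu_0}\sup_{B(x,4s)}|w|^{1-\nu_0}
\]
for some $\nu_0\in(0,1)$. Apply it along chains of balls starting in $\omega'$, and use the mean value property on the first ball. For some $\nu\in(0,1)$ this gives
\[
\sup_\Sigma|w|\le C\sigma(w)^\nu,\qquad\sigma(w):=\sup\{\langle w,\phi'\rangle:\phi'\in\D(\omega'),\ \|\phi'\|_{C^1}\le1\}.
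\]
By Young's inequality,
\[
\ell(\mathcal T\phi)\le\frac\eta2+C_\phi\eta^{-M_0}\sigma(w),\qquad M_0=\frac{1-\nu}{\nu}.
\]
The last term is the supremum of $\ell$ over the convex set $\{\mathcal T\phi':\phi'\in\D(\omega'),\ \|\phi'\|_{C^1}\le C_\phi\eta^{-M_0}\}$. By the Hahn-Banach theorem, $\mathcal T\phi$ is at distance at most $\eta/2$ from this set. Choose $\phi'$ with $\mathcal T\phi'$ within $\eta$ of $\mathcal T\phi$, and put $\xi=\PP\phi'$.
\end{proof}

\subsection{Unique continuation for the mean drag}
For bounded fields $\zeta$ and $\xi$, define
\[
\mathrm S(\zeta,\xi)=\G(\xi+\zeta)+\G(\xi-\zeta)-2\G(\xi),\qquad
\mathfrak c(\zeta,\xi)=(1+\|\zeta\|_{L^\infty}+\|\xi\|_{L^\infty})^{r-1}.
\]
The next proposition is the main step of the paper.

\begin{proposition}\label{key}
Let $K$ be compact, possibly empty, with $K^c$ connected and containing $\omega$. Let $Q\subset K^c$ be compact. There is $\rho_*>0$ with the following property.

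Let $x_0\in Q$ and $0<\rho\le\rho_*$. Let $z\in L^1(\T;\R^d)$ be divergence free and vanish in $B(x_0,\rho)$. Suppose that, for some $C_0$ and some $\eps\in(0,1]$,
\begin{equation}\label{ineq}
\Big|\int_{\T}z\cdot\mathrm S(\zeta,\xi)\dd x\Big|\le C_0\,\mathfrak c(\zeta,\xi)
\end{equation}
for all $\zeta\in\Z(B(x_0,\rho))$ and $\xi\in\Z(\omega)$ with $\|\zeta\|_{C^1(K)}\le\eps$ and $\|\xi\|_{C^1(K)}\le\eps$. Then $z=0$ in $B(x_0,2\rho)$.
\end{proposition}

\begin{proof}
We insert a multipole and a harmonic polynomial in \eqref{ineq}, and then average over rotations.

\step{Step I.} \emph{Harmonic polynomials.}
Choose $R>0$ so small that the closed balls of radius $6R$ centred on $Q$ are embedded in $\T$ and lie in $K^c$, and that $\omega$ contains a ball of radius $4R$. Cover $Q$ by finitely many balls $B(x_i,R)$ with $x_i\in Q$. The open set $V_i=K^c\setminus\overline B(x_i,3R)$ is connected and meets $\omega$. It contains the shell $\Sigma_i=\{4R\le|x-x_i|\le5R\}$.

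Let $k$ be a harmonic polynomial in the coordinates of $B(x_i,6R)$. Let $\chi_i$ be a cutoff equal to one near $\overline B(x_i,4R)$ and compactly supported in $B(x_i,5R)$. The function $\Delta(\chi_ik)$ has zero mean and is supported in the interior of $\Sigma_i$, which is connected. So it equals $-\nabla\cdot\phi$ for some smooth $\phi$ supported in $\Sigma_i$. Then $\PP\phi=\phi+\nabla(\chi_ik)$ equals $\nabla k$ in $B(x_i,4R)$ and vanishes near $K$.

Apply Lemma \ref{runge} in $V_i$ with $\eta=\eps/s$, and multiply the result by $s$. For every $s\ge1$ we obtain $\xi\in\Z(\omega)$ with
\begin{equation}\label{xi}
|\xi-s\nabla k|\le1\ \text{ in }B(x_i,3R),\qquad\|\xi\|_{C^1(K)}\le\eps,\qquad\|\xi\|_{L^\infty}\le Cs^M .
\end{equation}
The exponent $M\ge1$ can be taken independent of $i$, $k$ and $\eps$. We put
\[
\kappa=\min\Big\{\frac{r-1}{rM},\frac{\vartheta}{1+\vartheta}\Big\},
\]
and choose $\rho_*\le R/2$ such that $(8R/\rho_*)^{\kappa/(r-1)}\ge32$.

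\step{Step II.} \emph{Multipoles.}
Fix $x_*\in B(x_0,\rho/2)$, take it as the origin, and write $\hat x=x/|x|$. Then $z=0$ for $|x|<\rho/2$. The ball $B(0,4R)$ does not meet $K$, and $B(0,R)$ lies in one of the balls $B(x_i,3R)$.

For $n\ge1$ consider the harmonic function
\[
h_n(x)=c_n|x|^{2-d-2n}\operatorname{Re}\big(x^{(1)}+\mathrm ix^{(2)}\big)^n,
\]
where $x^{(1)},x^{(2)}$ are the first two coordinates and $c_n$ is chosen so that $\max_{|x|=R}|\nabla h_n|=1$. For an orthogonal matrix $\Theta$, put $h(x)=h_n(\Theta x)$ and $V=\nabla h$. By homogeneity,
\[
|V(x)|\le(R/|x|)^{n+d-1},\qquad |h(x)|\le|x||V(x)| .
\]
From now on, constants may depend on everything except $n$ and $\Theta$.

Let $\chi=\chi(|x|)$ be a cutoff equal to one on $[\rho/4,2R]$ and supported in $(\rho/8,3R)$. Put $V_{\tan}=V-(V\cdot\hat x)\hat x$ and
\[
W=\chi V-\frac{|x|\chi'}{n}V_{\tan}=\nabla(\chi h)-\chi'\Big(h\hat x+\frac{|x|}nV_{\tan}\Big).
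\]
The field $V$ is solenoidal and homogeneous of degree $-(n+d-1)$. Hence $\nabla\cdot V_{\tan}=n(V\cdot\hat x)/|x|$, and so $\nabla\cdot W=0$.

Write $W=\nabla(\chi h)+\phi_{\rm in}+\phi_{\rm out}$, where $\phi_{\rm in}$ is supported in $\{\rho/8\le|x|\le\rho/4\}$ and $\phi_{\rm out}$ in $\{2R\le|x|\le3R\}$. Interior estimates for $h$ give $\|\phi_{\rm out}\|_{C^2}\le C(2/3)^n$. Therefore
\[
\zeta:=\PP\phi_{\rm in}=W-\PP\phi_{\rm out}\in\Z(B(x_0,\rho))
\]
is within $\eps$ of $W$ in $C^1(\T)$ for large $n$. With $\Lambda=(8R/\rho)^{n+d-1}$, we conclude that
\begin{equation}\label{zeta}
\begin{gathered}
\|\zeta\|_{C^1(K)}\le\eps,\qquad\|\zeta\|_{L^\infty}\le C\Lambda,\qquad |\zeta|\le C\ \text{ outside }B(0,R),\\
|\zeta-V|\le1\quad\text{and}\quad|V|\le\Lambda\qquad\text{for }\rho/2\le|x|\le R .
\end{gathered}
\end{equation}

\step{Step III.} \emph{Linearization of the drag.}
Let $k$ be a homogeneous harmonic polynomial of degree $l\ge0$. Take $\xi$ as in \eqref{xi} with $s=\Lambda^\kappa$. The choice of $\kappa$ gives
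\[
s^{Mr}\le\Lambda^{r-1},\qquad s^{1+\vartheta}\le\Lambda^\vartheta .
\]
In particular $\mathfrak c(\zeta,\xi)\le C\Lambda^{r-1}$. Outside $B(0,R)$ we have $|\mathrm S(\zeta,\xi)|\le Cs^{Mr}\le C\Lambda^{r-1}$. For $\rho/2\le|x|\le R$, the oddness of $\G$, together with \eqref{hold}, \eqref{xi} and \eqref{zeta}, yields
\begin{align*}
\mathrm S(\zeta,\xi)&=\int_{-1}^1\G'(\zeta+t\xi)\xi\dd t-2\G(\xi)\\
&=2\beta s\,\F'(V)\nabla k+O\big(\Lambda^{r-1}+\Lambda^{r-1-\vartheta}s^{1+\vartheta}+s^r\big)
=2\beta s\,\F'(V)\nabla k+O(\Lambda^{r-1}).
\end{align*}
Inserting these estimates in \eqref{ineq} and dividing by $s$, we find for large $n$
\begin{equation}\label{lin}
\Big|\int_{B(0,R)}z\cdot\F'(V)\nabla k\dd x\Big|\le C\Lambda^{r-1-\kappa}.
\end{equation}

\step{Step IV.} \emph{Averaging over rotations.}
Put $N=(n+d-1)(r-1)$. The eigenvalues of $\F'(V)$ lie between $|V|^{r-1}$ and $r|V|^{r-1}$. The mean of $\F'(V)$ over $\Theta$, with respect to Haar measure on the orthogonal group, is an equivariant matrix field homogeneous of degree $-N$. It therefore equals
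\[
(R/|x|)^N\big(a_n\mathrm I+(b_n-a_n)\,\hat x\otimes\hat x\big),\qquad a_n,b_n\in[\mathfrak m_n,r\mathfrak m_n],
\]
where $\mathfrak m_n\le1$ is the mean of $|\nabla h_n|^{r-1}$ over the sphere $|x|=R$.

We need a lower bound for $\mathfrak m_n$. Since $|\nabla h_n|\le C$ for $|x|\ge R(1-\frac1{2n})$, interior estimates give $|\nabla^2h_n|\le Cn$ on that sphere. So $|\nabla h_n|\ge\frac12$ on a cap of radius $c/n$, and $\mathfrak m_n\ge cn^{1-d}$.

Define
\[
I_n=\int_{B(0,R)}(R/|x|)^N\,\frac{k(x)}{|x|}\,(z\cdot\hat x)\dd x .
\]
Test the equation $\nabla\cdot z=0$ with $((R/|x|)^N-1)_+k$, cut off near the origin, where $z$ vanishes. This Lipschitz test function gives
\[
\int_{B(0,R)}(R/|x|)^Nz\cdot\nabla k\dd x=NI_n+\int_{B(0,R)}z\cdot\nabla k\dd x .
\]
Also $\hat x\cdot\nabla k=lk/|x|$. Averaging the integral in \eqref{lin} over $\Theta$ therefore yields
\[
\big|\big(Na_n+l(b_n-a_n)\big)I_n\big|\le C\Lambda^{r-1-\kappa}.
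\]
The coefficient of $I_n$ is at least $\mathfrak m_n(N-l(r-1))$, which exceeds $c/n$ for large $n$. Hence
\begin{equation}\label{mom}
|I_n|\le Cn\,(R/\rho_1)^N,\qquad \rho_1:=\frac\rho8\Big(\frac{8R}{\rho}\Big)^{\frac{\kappa}{r-1}}\in[4\rho,R).
\end{equation}

\step{Step V.} \emph{The moment problem.}
Write $I_n$ in polar coordinates, and substitute $t=(\rho_1/|x|)^{r-1}$. Then \eqref{mom} becomes
\[
\Big|\int_0^\infty t^{\,n+d-1}\mathsf w(t)\dd t\Big|\le Cn\quad\text{for large }n.
\]
Here $\mathsf w$ is integrable, compactly supported and independent of $n$. For $|x|<R$, it is a positive function of $t$ times the integral of $k\,(z\cdot\hat x)$ over the corresponding sphere.

We conclude as in the classical theorem on bounded moments (cf. \cite{Mi}). The Laurent series at infinity of $\int\mathsf w(t)(\lambda-t)^{-1}\dd t$ converges for $|\lambda|>1$. This function therefore has no jump across $(1,\infty)$, and the Stieltjes inversion formula gives $\mathsf w=0$ a.e. on $(1,\infty)$.

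Thus $z\cdot\hat x$ is orthogonal to $k$ on almost every sphere of radius less than $\rho_1$. Let $k$ run through a basis of the harmonic polynomials. We obtain
\[
z(x)\cdot(x-x_*)=0\quad\text{for a.e. }x\in B(x_*,\rho_1)\supset B(x_0,2\rho).
\]
Using this for $d+1$ affinely independent points $x_*\in B(x_0,\rho/2)$ gives $z=0$ a.e. in $B(x_0,2\rho)$.
\end{proof}

\subsection{Density results}
Let $K$ and $Q$ be as in Proposition \ref{key}, with $Q$ connected and containing a point $x_1$ of the ball $\omega$. Take $\rho\le\rho_*$ such that $B(x_1,\rho)\subset\omega$. Since $Q$ is compact and connected, there are points $x_2,\dots,x_J\in Q$ with $|x_{j+1}-x_j|<\rho$ such that the balls $B(x_j,2\rho)$ cover $Q$. Put
\begin{equation}\label{chain}
U_0=\omega,\qquad U_j=U_{j-1}\cup B(x_j,2\rho)\quad(1\le j\le J).
\end{equation}
These are connected open subsets of $K^c$, and $B(x_j,\rho)\subset U_{j-1}$.

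\begin{proposition}\label{dense}
For every nonempty open set $\omega$ and every $r>1$, the space
\[
\Z(\omega)+\operatorname{span}\{\PP\F(\zeta):\zeta\in\Z(\omega)\}
\]
is dense in $\W_1$, and hence in $\W_0$.
\end{proposition}

\begin{proof}
Let $z$ be a continuous functional on $\W_1$ that annihilates this space. Composing it with $\PP$, we regard it as a divergence free distribution. The maps $\PP$ and $\F$ commute with translations. Hence small mollifications of $z$ annihilate the corresponding space for a smaller ball. It therefore suffices to treat a smooth $z$, with $\omega$ a ball. Then $z=0$ in $\omega$, and $\int z\cdot\F(\zeta)\dd x=0$ for all $\zeta\in\Z(\omega)$.

We use Proposition \ref{key} and the sets \eqref{chain} with $K=\emptyset$, $Q=\T$ and $\G=\F$, that is, with $\alpha=\gamma=0$ and $\beta=1$. Suppose that $z=0$ in $U_{j-1}$. By Lemma \ref{runge}, each $\zeta\in\Z(U_{j-1})$ is a uniform limit, on the support of $z$, of elements of $\Z(\omega)$. So $\int z\cdot\F(\zeta)\dd x=0$ for all $\zeta\in\Z(U_{j-1})$. Thus \eqref{ineq} holds at $x_0=x_j$ with $C_0=0$, and $z=0$ in $U_j$. By induction, $z=0$ in $U_J=\T$.
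\end{proof}

\begin{proposition}\label{local}
Let the sets $U_j$ be given by \eqref{chain}. If $f\in L^4(\T;\R^d)$ vanishes a.e. outside $U_j$, then $\PP f\in\mathscr R_0(U_{j-1},K)$.
\end{proposition}

\begin{proof}
Write $U=U_{j-1}$, and let $0<\eps<1/8$. Let $\mathscr C_\eps\subset\W_0$ be the set of finite sums
\[
\PP\Big(\phi-\sum_i\tau_i\,\mathrm S(\zeta_i,\xi_i)\Big),
\]
where $\phi\in\D(U)$, the fields $\zeta_i,\xi_i\in\Z(U)$ have $C^1(K)$ norms at most $\eps$, and
\[
\tau_i\ge0,\qquad\sum_i\tau_i\,\mathfrak c(\zeta_i,\xi_i)\le\eps .
\]
This set is convex. It is also symmetric, because $\mathrm S$ is odd in $\xi$.

We claim that $\PP f$ lies in the closure of $\mathscr C_\eps$. Otherwise there is a divergence free $z\in L^{4/3}$ whose pairing with every element of $\mathscr C_\eps$ has modulus at most one, while $\int z\cdot f\dd x>1$. Since $\mathscr C_\eps$ contains the linear space $\Z(U)$, we have $z=0$ in $U$. Taking a single term in the sum gives \eqref{ineq} at $x_0=x_j$ with $C_0=1/\eps$. By Proposition \ref{key}, $z=0$ in $U_j$. Then $\int z\cdot f\dd x=0$, a contradiction.

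Choose an element of $\mathscr C_\eps$ within $\eps$ of $\PP f$. Since $\mathfrak c\ge1$, we have $4\sum_i\tau_i<1/2$. Let $\zeta(\tau)$ be a step function which takes the values
\[
\xi_i+\zeta_i,\qquad\xi_i-\zeta_i,\qquad-\xi_i
\]
on disjoint subintervals of $[\frac14,\frac34]$ of lengths $\tau_i$, $\tau_i$ and $2\tau_i$, and which vanishes elsewhere in $[0,1]$. It has zero mean, and $\|\zeta(\tau)\|_{C^1(K)}\le2\eps$.

We have $|\G(v+a)-\G(a)|\le C(1+|v|+|a|)^{r-1}|v|$, and $\G$ is odd. Hence, for $\|v\|_{L^\infty}\le R$,
\[
\Big\|\GG_\zeta(v)-\PP\sum_i\tau_i\,\mathrm S(\zeta_i,\xi_i)\Big\|_{L^4}\le C_R\sum_i\tau_i\,\mathfrak c(\zeta_i,\xi_i)\le C_R\,\eps .
\]
A sufficiently fine mollification in $\tau$ turns $\zeta$ into a loop in $U$. It preserves the bound on $K$, and changes $\GG_\zeta(v)$ by at most $C_R\eps$. Letting $\eps\to0$ completes the proof.
\end{proof}

\section{Linear drag}\label{appB}

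We show that Theorem \ref{thmV} depends on the nonlinearity of the drag.

\begin{theorem}\label{thmL}
Let $d\in\{2,3\}$, $\mu>0$, $\alpha\ge0$, $\beta=\gamma=0$ and $g=0$. Let $\overline\omega\ne\T$ and $T>0$. There are a smooth solenoidal field $Y$ on $\T\times[0,T]$ and a number $\eps>0$ with the following property. No smooth control supported in $\omega$ gives a solution of \eqref{1} with $y_0=Y(0)$ that satisfies
\begin{equation}\label{no}
\sup_{0\le t\le T}\|\curl y(t)-\curl Y(t)\|_{C^1(\T\setminus\omega)}\le\eps .
\end{equation}
\end{theorem}

\begin{proof}
Fix a ball $B$ whose closure does not meet $\overline\omega$, and suppose that \eqref{no} holds. Since the data are smooth, so is $y$. Put $w=\curl y$.

\step{Case I:} $d=2$.
Take $Y=tY_1$, where $Y_1\in\D(B)$ is solenoidal and nonzero. In $B$ we have
\[
\partial_tw+y\cdot\nabla w-\mu\Delta w+\alpha w=0 .
\]
By \eqref{no}, $|w|\le\eps$ on the parabolic boundary of $B\times(0,T)$. The maximum principle gives $|w|\le\eps$ inside as well. Hence $T\|\curl Y_1\|_{L^\infty}\le2\eps$, which is false for small $\eps$.

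\step{Case II:} $d=3$.
We apply Kelvin's circulation theorem on a closed vortex line. Use cylindrical coordinates $(\varrho,\varphi,x_3)$ centred in $B$, and let $\Gamma=\{\varrho=\varrho_0,\ x_3=0\}\subset B$. Cut off the field
\[
\big(1+(\varrho-\varrho_0)x_3\big)\nabla\varphi-\tfrac12\varrho^2e_3
\]
away from $\Gamma$, and let $Y_1$ be the projection of the result. Then $\oint_\Gamma Y_1\cdot\mathrm{d}x=2\pi$. Near $\Gamma$,
\[
\curl Y_1=\varrho\,e_\varphi+\varrho^{-1}\big(x_3e_3-(\varrho-\varrho_0)e_\varrho\big),
\]
so $\Gamma$ is a hyperbolic periodic orbit of $\curl Y_1$.

Take $Y=a(t)Y_1$, where $a$ is smooth, $1\le a\le2$, $a(0)=1$ and $a(t_0)=2$ for some $t_0\in(0,T]$. Suppose that $\eps$ is small, independently of $t_0$. By \eqref{no} and the implicit function theorem for the Poincar\'e map, $w(t)/a(t)$ has a unique periodic orbit $\Gamma_t$ near $\Gamma$. This orbit is $C^1$-close to $\Gamma$ and depends smoothly on $t$.

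Put $c(t)=\oint_{\Gamma_t}y\cdot\mathrm{d}x$. By Stokes' theorem in $B$ and \eqref{no}, we have $|c(t)-2\pi a(t)|\le1$ for small $\eps$. In $B$ the equation reads
\[
\partial_ty+w\times y+\nabla\big(p+\tfrac12|y|^2\big)=-\mu\curl w-\alpha y .
\]
Let $\dot X$ be the velocity of the moving curve $\Gamma_t$. Since $w$ is tangent to $\Gamma_t$, neither $w\times y$ nor $w\times\dot X$ contributes to a line integral along it. Therefore
\[
c'(t)=\oint_{\Gamma_t}(\partial_ty+w\times\dot X)\cdot\mathrm{d}x=-\mu\oint_{\Gamma_t}\curl w\cdot\mathrm{d}x-\alpha c(t).
\]
By \eqref{no}, $|c'|\le C$ with $C$ independent of $t_0$. Thus $2\pi-2\le c(t_0)-c(0)\le Ct_0$, which is false for small $t_0$.
\end{proof}

\end{document}
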